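# Path Checking for MTL and TPTL over Two and Three Arithmetic Progressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng, Lohrey and Quaas showed that path checking for MTL and one-register TPTL is in P over data words made of an explicit prefix and one infinitely repeated factor, whose values grow by a fixed offset in each repetition. We allow several repeated factors, with all numbers, including the numbers of repetitions, in binary. We fix the shapes of the word and the formula, so that the input is a constant number of integers, and find a sharp threshold. If the non-zero offsets take at most two absolute values, path checking for TPTL is in P. In contrast, for every $k$ there is a shape of MTL formulas for which it is $\Sigma_k^{\mathsf P}$-hard over strictly increasing sequences made of three arithmetic progressions. For deterministic one-counter machines with flat control graphs, the threshold lies between two and three loops. There, $\Sigma_k^{\mathsf P}$-hardness holds for one formula and one control graph, both depending only on $k$, so that the counter updates are the whole input. The upper bound needs the restriction on the formula: for arbitrary MTL formulas, two progressions already give a PSPACE-complete problem.

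## 1 Introduction

*Metric temporal logic* (MTL) [Koy90] and *timed propositional temporal logic* (TPTL) [AH94] add numerical constraints to linear temporal logic (LTL). Over data words, these constraints compare the numbers attached to different positions. The *path-checking problem* asks whether one given word satisfies a given formula. It covers the offline monitoring of a trace and the model checking of a deterministic system.

Path checking for MTL over explicitly given monotonic words is in NC [BO14]. Feng, Lohrey and Quaas [FLQ17] studied infinite data words $u_1(u_2)^\omega_{+\delta}$, in which $\delta$ is added to the values of $u_2$ at each repetition. They proved that the problem is P-complete for MTL and one-register TPTL, and PSPACE-complete for TPTL with two registers and binary constants.

A deterministic one-counter machine with binary updates can also run through loops that stop after exponentially many rounds. Its computation then has several repeated factors, each with its own offset. It is suggested in [FLQ17] that the simple form of these words might still allow polynomial time.

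In this paper we show how little room there is for such an extension. We call a concatenation of repeated factors a *block word*, and the absolute values of its non-zero offsets its *rates*. The *shape* of a word or formula is what remains when all numbers are erased. With both shapes fixed, an instance is a tuple of constantly many binary integers. Our two main results are the following.

- For fixed shapes and at most two rates, path checking for TPTL is in P, with any number of registers (Theorem 4.1).
- For every $k$ there is a shape of MTL formulas for which path checking is $\Sigma_k^{\mathsf P}$-hard over words such as
$$0,\ p,\ 2p,\ \dots,\quad G,\ G+q,\ G+2q,\ \dots,\quad 2G,\ 2G+r,\ 2G+2r,\ \dots$$
These words are finite, strictly increasing and free of propositions (Theorem 5.1).

Every fixed pair of shapes gives a problem in the polynomial hierarchy PH. So the second result cannot be improved to PSPACE-hardness unless PH collapses.

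Both results carry over to deterministic one-counter machines with flat control graphs, where rates become loops. Here the lower bound is stronger, because the formula is completely fixed and its only data constraint is equality (Theorem 6.2).

| Words | Fixed shapes | MTL, unrestricted shapes |
|---|---|---|
| $u_1(u_2)^\omega_{+\delta}$ | in P | P-complete [FLQ17] |
| at most two rates | in P | PSPACE-complete |
| three or more rates | in PH, and $\Sigma_k^{\mathsf P}$-hard for suitable shapes | PSPACE-complete |

*Table 1. Path checking over block words with binary numbers. The middle column holds for MTL and TPTL.*

The closest earlier lower bound is due to Nguyen and Pak [NP17]. They proved that Presburger sentences of fixed shape are hard for every level of PH. Such sentences multiply variables by many input coefficients. Our formulas can only compare two data values, and our words supply only three rates. The new step is to show that three rates can evaluate any fixed number of linear forms (Lemma 5.5). For this we reuse their device of prescribing the denominators of a continued fraction modulo a large number.

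Our upper bound adapts the idea, developed by Hieronymi et al. [HMO+22] for Sturmian words, of running automata over Ostrowski digits written in binary. Among other related results, LTL path checking is PSPACE-complete over words given by straight-line programs [MS03], and so is LTL with equality registers over deterministic one-counter machines [DLS10]. In both cases the formula is part of the input. The lower bounds of [GHOW10] for binary updates concern nondeterministic machines.

## 2 Temporal Logics over Data Words

**Data words.** A *data word* is a finite or infinite sequence $(P_0,d_0)(P_1,d_1)\dots$ of sets $P_i$ of propositions and values $d_i\in\mathbb N$. It is *pure* if all $P_i$ are empty. We write $u_{+\delta}$ for the word obtained from $u$ by adding $\delta\in\mathbb Z$ to every value.

**Logics.** We use the strict semantics of [FLQ17]. MTL is built from propositions, $\mathrm{true}$, Boolean connectives and $\varphi\,\mathrm U_I\,\psi$, where $I$ is an interval of integers. The last formula holds at position $i$ if there is a *witness* $j>i$ such that $d_j-d_i\in I$, $\psi$ holds at $j$, and $\varphi$ holds at all positions strictly between $i$ and $j$. We omit $I=\mathbb Z$, and LTL is the fragment with no other interval. We put
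$$\mathrm F_I\varphi=\mathrm{true}\,\mathrm U_I\,\varphi,\qquad \mathrm F_{=c}=\mathrm F_{[c,c]},\qquad \mathrm X\varphi=(\neg\mathrm{true})\,\mathrm U\,\varphi .$$
A formula is *pure* if it has no propositions.

TPTL extends LTL by registers. The formula $x.\varphi$ stores the current value in $x$ and evaluates $\varphi$. The constraint $x\sim c$, with ${\sim}\in\{<,\le,=,\ge,>\}$ and $c\in\mathbb Z$, holds if the current value minus the stored value is in relation $\sim$ to $c$. Formulas are evaluated at position $0$, with all registers set to $d_0$. MTL embeds into one-register TPTL, since $\varphi\,\mathrm U_I\,\psi$ is equivalent to $x.(\varphi\,\mathrm U\,(x\in I\wedge\psi))$.

**Block words and shapes.** For a non-empty finite data word $u$, an offset $\delta\in\mathbb Z$ and $N\in\{1,2,\dots\}\cup\{\omega\}$, the *block* $u^N_{+\delta}$ is the word
$$u\;u_{+\delta}\;u_{+2\delta}\cdots\qquad(N\text{ factors}),$$
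provided that all its values are non-negative. We number the factors from $0$ and take $\delta=0$ if $N=1$. A pure block with $|u|=1$ is a *progression*.

A *block word* is a finite concatenation of blocks, of which only the last may be infinite. Its *rates* are the non-zero numbers among the $|\delta|$. The *shape* of a block word is obtained by erasing its values, offsets and finite exponents. The shape of a formula is obtained by erasing its constants and finite interval endpoints. All input numbers are written in binary.

## 3 Background from Complexity Theory

Hardness refers to polynomial-time many-one reductions. Truth of quantified Boolean formulas is PSPACE-complete. For odd $k$, it is $\Sigma_k^{\mathsf P}$-complete for formulas with $k$ alternating quantifier blocks, starting with $\exists$, and a matrix in conjunctive normal form [SM73, Wra76].

A *bounded sentence* has the form
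$$Q_1x_1\in[1,R_1]\ \cdots\ Q_mx_m\in[1,R_m]\ \ \Phi(x_1,\dots,x_m).$$
Here the variables are integers, $Q_i\in\{\exists,\forall\}$, and $\Phi$ is a Boolean combination of inequalities $\lambda(x)\le c$ with integer linear forms $\lambda$. Its shape is obtained by erasing the coefficients, the constants and the $R_i$.

**Proposition 3.1** (Nguyen and Pak [NP17]). *For every $k$ there is a shape for which truth of bounded sentences is $\Sigma_k^{\mathsf P}$-hard.*

The theorem in [NP17] is stated for quantifiers over $\mathbb Z$. Since we need the bounds $R_i$, we include a version of their proof in Section 5.2.

## 4 Upper Complexity Bounds

**Theorem 4.1.** *There is a computable function $f$ such that path checking for TPTL over block words with at most two rates takes time $f(s)$ times a polynomial in the input length, where $s$ is the size of the two shapes. For fixed shapes and any number of rates, the problem is in PH.*

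We first translate the problem into arithmetic. A *difference sentence* is a first-order sentence with the following properties. Each variable ranges over a finite set $\{0,\delta,2\delta,\dots,N\delta\}$, where $\delta\ge1$ is its *step*. Each atom compares a signed sum of at most two variables with a constant. Its size does not count the lengths of these numbers.

**Lemma 4.2.** *From a block word $w$ and a TPTL formula $\psi$ one can compute, in the time allowed by Theorem 4.1, a difference sentence that is true if and only if $w\models\psi$. Its size is bounded in terms of $s$. Its steps are rates of $w$, or $1$ if $w$ has no rate.*

*Proof.* A position is given by a block $u^N_{+\delta}$, a position in $u$, and a factor number $n$. We handle the first two components by case distinction and represent $n$ by a variable with value $n|\delta|$. If $\delta=0$, we use any permitted step and ignore the variable when computing data values. The order of positions and the differences of their values are then expressed by atoms of the required form. We now write out the semantics of $\psi$, representing each register by the position at which it was last set.

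It remains to bound the factor numbers in an infinite last block $u^\omega_{+\delta}$. Let $C$ bound the absolute values of the constants in $\psi$, and let $M$ bound the values in $u$ and in the finite blocks. Consider an until formula evaluated at a position in or before factor $n$ of the last block. All registers then hold values at most $M+n\delta$. We claim that the least witness, if there is one, lies in or before factor $n+C+M+1$.

Let $j$ be a witness in a later factor. The suffix at $j$ is the suffix at $j-|u|$ shifted by $\delta$. For $\delta=0$ the two suffixes are equal. For $\delta>0$, all their values exceed $M+n\delta+C$. So a constraint on a register that has not been set again sees a difference greater than $C$ in both suffixes. A constraint on a register that has been set again sees the same difference in both. By induction on formulas, $j-|u|$ is a witness too, which proves the claim.

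Hence the quantifiers for an until at nesting depth $h$ can be restricted to factor numbers at most $h(C+M+1)$. ∎

**Lemma 4.3.** *Truth of a difference sentence of size $s$ with at most two steps is decidable in time $f(s)$ times a polynomial in the input length, for a computable function $f$.*

*Proof.* Let the steps be $p\le q$, let $H\ge1$ bound all ranges, and put
$$\Lambda=\{(n,r)\in\mathbb Z^2: r\equiv np \pmod q\}.$$

**Passing to the lattice.** We replace each variable by a variable $(n,r)$ over $\Lambda$. A multiple of $p$ is represented as $np$. A multiple of $q$ is represented as $np-r$, under the guard $0\le r<p$. The original ranges become further guards. Every required value has a representative in $[0,H]\times[0,q)$.

An atom now reads $\nu p-\mu\le c$. Here $\nu$ is a signed sum of at most two first coordinates, $\mu$ is a signed sum of at most two second coordinates, and $|\mu|<2p$. The atom is true if $\nu\le\lfloor c/p\rfloor-2$ and false if $\nu\ge\lfloor c/p\rfloor+3$. For each of the four other values of $\nu$, it is an inequality on $\mu$. We may therefore assume that each atom mentions only first coordinates or only second coordinates.

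**Encoding lattice points.** Run Euclid's algorithm: put $\beta_0=q$, $\beta_1=p$, and $\beta_{j+1}=\beta_{j-1}-A_j\beta_j$ with $A_j=\lfloor\beta_{j-1}/\beta_j\rfloor$, until $\beta_{L+1}=0$. Put $\alpha_0=0$, $\alpha_1=1$ and $\alpha_{j+1}=A_j\alpha_j+\alpha_{j-1}$. The vectors
$$g_j=(\alpha_j,(-1)^{j-1}\beta_j)$$
satisfy $g_{j+1}=A_jg_j+g_{j-1}$, so any two consecutive ones form a basis of $\Lambda$. Set $A_0=2$ and $A_{L+1}=H$. For $1\le j\le L+1$, telescoping gives
$$\sum_{i<j}A_i\alpha_i\le2\alpha_j,\qquad \sum_{i\ge j}A_i\beta_i\le2\beta_{j-1}.\tag{4.1}$$
We also have:

$(*)$ Two distinct points of $\Lambda$ differ by at least $\alpha_j$ in the first coordinate or by at least $\beta_{j-1}$ in the second.

To see this, write their difference as $xg_{j-1}+yg_j$. The first alternative holds if $x=0$ or $xy>0$. The second holds otherwise.

Every lattice point in $[0,H]\times[0,q)$ is a sum $\sum_{j=0}^{L+1}d_jg_j$ with $|d_j|\le A_j$. Indeed, expand its first coordinate greedily in $\alpha_{L+1},\dots,\alpha_1$. By (4.1), the resulting second coordinate has absolute value at most $2q$, and $d_0$ corrects it.

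We write $d_j$ in base two with digits $-1,0,1$, using as many digits as $A_j$ has bits. This encodes lattice points by strings of one common polynomial length. Every such string denotes a lattice point, with $|d_j|\le2A_j$. We let the variables range over these strings.

**Programs.** A *program* is a nondeterministic layered automaton that reads the strings of all variables in parallel. Its *width* is the largest number of states in a layer. Conjunction, existential quantification and negation are implemented by product, projection and the subset construction. Each gives a width bounded in terms of the previous widths. It therefore suffices to construct, in polynomial time, a program of constant width for each atom.

Consider an atom saying that the first coordinate of $z=\pm z'\pm z''$ is at most $c$. Here $z=\sum e_jg_j$ with $|e_j|\le4A_j$. We process $j=L+1,\dots,1$ and follow the partial sums $z_j=\sum_{i\ge j}e_ig_i$. By (4.1), the first coordinates of $z$ and $z_j$ differ by at most $8\alpha_j$, and the second coordinate of $z_j$ has absolute value at most $8\beta_{j-1}$.

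If the first coordinate of $z_j$ is more than $8\alpha_j$ away from $c$, the answer is known, and we keep only that answer. Otherwise $z_j$ lies in a fixed box with sides $16\alpha_j$ and $16\beta_{j-1}$, and we keep $z_j$. By $(*)$, the box contains at most $17^2$ lattice points. Since $\alpha_0=0$, the point $z_1$ decides the atom.

Given $z_{j+1}$, the values of $e_j$ that leave the answer open form an interval of at most $17$ integers, which we find by division. Smaller values give "true" and larger values give "false". We can thus generate all states in polynomial time, and each transition is verified by comparing $e_j$ with at most two constants. Such a comparison needs only a bounded carry while the digits are read. This gives a program of constant width.

For an atom on second coordinates we use the partial sums $\sum_{i<j}e_ig_i$, exchange the roles of $\alpha_j$ and $\beta_{j-1}$, and use $\beta_{L+1}=0$ at the end. This processes the indices in the opposite order. The order is harmless, since a nondeterministic program can be reversed without changing its width. ∎

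*Proof of Theorem 4.1.* The first statement follows from Lemmas 4.2 and 4.3. For fixed shapes, the sentence of Lemma 4.2 has a bounded number of quantifiers over numbers of polynomial length. This gives the second statement. ∎

## 5 Lower Complexity Bounds

The main result of this section shows that Theorem 4.1 fails for three rates, unless $\mathrm P=\mathrm{NP}$.

**Theorem 5.1.** *For every $k$ there is a shape of pure MTL formulas for which path checking is $\Sigma_k^{\mathsf P}$-hard over finite, strictly increasing, pure words that consist of three progressions.*

Two rates will provide a numeration system in which LTL can choose and read digits. The third will write the values of linear forms into these digits.

### 5.1 Rotation Words

Given integers $A_1,\dots,A_K\ge2$, define
$$a_0=0,\quad a_1=1,\quad a_{j+1}=A_ja_j-a_{j-1},$$
$$b_{K+1}=0,\quad b_K=1,\quad b_{j-1}=A_jb_j-b_{j+1}.$$
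The $a_j$ strictly increase and the $b_j$ strictly decrease. Put $q=a_{K+1}$, $p=b_1$ and $\rho(n)=np\bmod q$.

The vectors $v_j=(a_j,b_j)$ satisfy $v_{j+1}=A_jv_j-v_{j-1}$. Hence the determinant of two consecutive ones does not depend on $j$, and evaluating it at $j=K$ gives
$$a_{j+1}b_j-a_jb_{j+1}=q\qquad(0\le j\le K).\tag{5.1}$$
In particular $v_0=(0,q)$ and $v_1=(1,p)$. So each pair $v_j,v_{j+1}$ is a basis of $\Lambda=\{(n,r):r\equiv np\pmod q\}$, and $\rho(a_j)=b_j$ for $j\ge1$. Since $\rho(a_K)=1$, the numbers $p$ and $q$ are coprime. These are classical facts about continued fractions with minus signs.

Given also $T\ge2$ and *thresholds* $h_1,\dots,h_g\in[1,q-1]$, the *rotation word* has the positions $0,\dots,q-1$. Position $n$ carries $P_0$ if $T\mid n$, and it carries $P_i$, for $i\ge1$, if $\rho(n)<h_i$. Below, LTL formulas are evaluated in an arbitrary word that begins with the rotation word.

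For the rest of this subsection, let $D\ge1$ and assume that all $A_j\ge2D+5$. From $a_{j+1}>(A_j-1)a_j$ and $b_{j-1}>(A_j-1)b_j$ we get by induction
$$D\sum_{i<j}a_i<a_j,\qquad D\sum_{i>j}b_i<b_j\qquad(1\le j\le K).\tag{5.2}$$
We call $u=\sum_{j=1}^Kd_ja_j$ *regular* if $0\le d_j\le D$ for all $j$, and we call $d_j$ its *digit at level $j$*. For such $u$ we have $u<q$ and $\rho(u)=\sum d_jb_j$. For $1\le h\le D+2$, let $B_{j,h}$ denote a proposition with the threshold $hb_j$, which is less than $q$.

**Example 5.2.** For $K=2$ and $A_1=A_2=9$ we get $p=9$ and $q=80$. The position $19=2\cdot9+1$ has $\rho(19)=11=1\cdot9+2$. So $\rho$ reverses the digits, and the low digits of a position become visible to thresholds.

**Lemma 5.3.** *Let $u$ be regular with all digits below level $j$ equal to zero, and let $1\le m\le(D+1)a_j$. Then $u+m<q$. Moreover, $B_{j,h}$ holds at $u+m$ if and only if $m=ea_j$ for an integer $e$ with $d_j+e<h$.*

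*Proof.* We have $u+m<(2D+2)a_K<q$. By (5.2), $\rho(u)=d_jb_j+\varepsilon$ with $0\le\varepsilon<b_j$.

If $m=ea_j$ and $d_j+e<h$, then $\rho(u+m)=(d_j+e)b_j+\varepsilon<hb_j$.

Conversely, suppose that $\rho(u+m)<hb_j$, and put $r=\rho(u+m)-\rho(u)$. Then $|r|<(D+2)b_j$ and $(m,r)\in\Lambda$. Write $(m,r)=ev_j+e'v_{j+1}$. By (5.1),
$$|e'|q=|mb_j-ra_j|<(2D+3)a_jb_j\le(A_j-2)a_jb_j<q .$$
So $e'=0$. Hence $m=ea_j$ and $\rho(u+m)=(d_j+e)b_j+\varepsilon$, which gives $d_j+e<h$. ∎

For $1\le R\le D$ and $0\le c\le D$, define
$$\mathrm E_{j,R}\,\varphi=(B_{j,R+1}\vee\neg B_{j,R+2})\ \mathrm U\ (B_{j,R+1}\wedge\varphi),\qquad
\Delta_{j,c}=(\neg B_{j,D+2})\ \mathrm U\ B_{j,c+2}.$$

**Lemma 5.4.** *Let $u$ be regular.*

1. *If the digits of $u$ at levels $1,\dots,j$ are zero, then $\mathrm E_{j,R}\,\varphi$ holds at $u$ if and only if $\varphi$ holds at $u+ea_j$ for some $e\in[1,R]$.*
2. *The formula $\Delta_{j,c}$ holds at $u$ if and only if $d_j\le c$.*

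*Proof.* (1) By Lemma 5.3, the left argument of the until first fails at $u+(R+1)a_j$. Up to and including this position, $B_{j,R+1}$ holds exactly at the positions $u+ea_j$ with $e\in[1,R]$.

(2) Let $u'$ be obtained from $u$ by setting the digits below level $j$ to zero. Then $u'\le u<u'+a_j$ by (5.2). By Lemma 5.3 applied to $u'$, the first position after $u$ that carries $B_{j,D+2}$ is $u'+a_j$. As $B_{j,c+2}$ implies $B_{j,D+2}$, this is the only possible witness. It carries $B_{j,c+2}$ exactly if $d_j+1<c+2$. ∎

### 5.2 Hardness for Three Progressions

*Proof of Proposition 3.1.* We follow [NP17]. The first step is to define a union of progressions by a formula of fixed shape. Let $U\subseteq[2,H]$ be a non-empty union of finite arithmetic progressions, each given by its first term, step and length.

List their terms, one progression after another, as $u_2,\dots,u_{K+1}$, and put $u_0=0$ and $u_1=1$. Call $j\in[1,K]$ *inner* if $u_{j-1},u_j,u_{j+1}$ are consecutive terms of one progression, and *outer* otherwise. Only polynomially many indices are outer. Put
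$$M=1+H\prod_{j\text{ outer}}u_j .$$
For inner $j$, let $A_j=2$. For outer $j$, the number $u_j$ is invertible modulo $M$, and we choose $A_j\in[2,M+1]$ with $A_ju_j-u_{j-1}\equiv u_{j+1}\pmod M$. Then $a_j\equiv u_j\pmod M$ for all $j$.

Although $K$ may be exponential, $p$ and $q$ can be computed in polynomial time. A run of $h$ twos contributes the matrix
$$\begin{pmatrix}2&-1\\1&0\end{pmatrix}^h=\begin{pmatrix}h+1&-h\\h&1-h\end{pmatrix}$$
to either recurrence.

Call $a\in[1,q]$ a *record* if $\rho(a')>\rho(a)$ for all $1\le a'<a$. We claim that the records are exactly $a_1,\dots,a_{K+1}$. The cones spanned by the bases $v_j,v_{j+1}$ cover the non-negative quadrant. So for each $a\ge1$, the point $(a,\rho(a))$ is coordinatewise at least some $v_i$, and $i\ge1$ because $\rho(a)<q$. If $a\ne a_i$, then $a$ is not a record. If $a<a_j$, then $i<j$ and $\rho(a)\ge b_i>b_j$. This proves the claim.

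Thus a number $u\in[2,H]$ lies in $U$ if and only if it is congruent to a record modulo $M$. With all variables ranging over $[0,q]$, this reads
$$\exists a,e,f\ \Big(a=u+eM\ \wedge\ 0\le ap-fq<q\ \wedge\ \forall a',f'\,\big((1\le a'<a\wedge a'p\ge f'q)\to a'p-f'q>ap-fq\big)\Big).\tag{5.3}$$

Now take a quantified Boolean formula with $k$ blocks and clauses $1,\dots,C$. It suffices to treat odd $k$, and we may assume that each block has a variable that occurs in a clause. As in [SM73], we use residues to encode assignments. Let $\pi_i$ be the $i$-th prime, and let $\Pi$ be the product of the $\pi_i$ over all variables. A number $z\in[1,\Pi]$ makes the $i$-th variable true if $\pi_i\mid z$. Every assignment arises in this way.

For a block $b$, let $U_b$ consist of the numbers $zC+\gamma$, with $z\in[1,\Pi]$ and $\gamma\in[1,C]$, such that $z$ satisfies a literal from block $b$ in clause $\gamma$. This set is a union of polynomially many progressions, one for each clause, literal and satisfying residue. The given formula is true if and only if
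$$\exists z_1\,\forall z_2\cdots\exists z_k\in[1,\Pi]\ \ \forall\gamma\in[1,C]\ \ \bigvee_{b=1}^k z_bC+\gamma\in U_b .$$
Substitute (5.3), with $H=(\Pi+1)C$, move the quantifiers to the front, and shift the ranges to start at $1$. The shape of the result depends only on $k$. ∎

The next lemma is the core of the reduction.

**Lemma 5.5.** *For every shape of bounded sentences there is an LTL formula $\varphi$ over propositions $P_0,\dots,P_g$ with the following property. From a sentence $\Psi$ of that shape one can compute in polynomial time coprime numbers $1<p<q$, a number $T\ge2$ and thresholds $h_1,\dots,h_g$, such that each word beginning with the rotation word satisfies $\varphi$ if and only if $\Psi$ is true.*

*Proof.* We first normalize $\Psi$. Add a variable with range $[1,1]$. In each inequality, add a large multiple of this variable to the left side and the same number to the right side. All forms are then non-negative throughout the ranges of the variables, and all constants are non-negative. Write the result as
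$$Q_1x_1\in[1,R_1]\cdots Q_mx_m\in[1,R_m]\ \ \Phi\big(\lambda_1(x)\le c_1,\dots,\lambda_{J-1}(x)\le c_{J-1}\big).$$
Put $\lambda_J(x)=x_1+\dots+x_m$, and let $\lambda_{j,i}$ be the coefficient of $x_i$ in $\lambda_j$. Choose $D$ at least as large as all $R_i$, $c_j$ and $|\lambda_{j,i}|$, and all values of the forms on the ranges.

We use $K=J+m$ levels. Level $j\le J$ will hold $\lambda_j(x)$, and level $K+1-i$ will hold $x_i$.

Set $A_1=\dots=A_{J-1}=2D+5$. This determines $a_1,\dots,a_J$. Define
$$y_i=\sum_{j=1}^J\lambda_{j,i}\,a_j\quad(1\le i\le m),\qquad T=1+(D+1)\,a_J\,y_1\cdots y_m .$$
Since $\lambda_{J,i}=1$, the first inequality of (5.2) gives $y_i>0$. The number $T$ exceeds $(D+1)a_J$ and is coprime to $a_J$ and to every $y_i$.

For $\ell=J,\dots,K-1$ in turn, choose $A_\ell\in[2D+5,\,2D+4+T]$ such that
$$a_{\ell+1}=A_\ell a_\ell-a_{\ell-1}\equiv-y_{K-\ell}\pmod T .$$
This is possible because $a_\ell$ is invertible modulo $T$ at each stage. Finally set $A_K=2D+5$. We now have $a_{K+1-i}\equiv-y_i\pmod T$ for all $i$.

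For a tuple $x$ in the ranges, consider
$$t(x)=\sum_{i=1}^mx_i\,a_{K+1-i},\qquad y(x)=\sum_{i=1}^mx_iy_i=\sum_{j=1}^J\lambda_j(x)\,a_j .$$
Then $T$ divides $t(x)+y(x)$, and $0<y(x)<(D+1)a_J<T$. So the first position after $t(x)$ that carries $P_0$ is $t(x)+y(x)$. This position is regular, and its digit at level $j\le J$ is $\lambda_j(x)$. By Lemma 5.4(2), the formula
$$\varphi_{m+1}=(\neg P_0)\ \mathrm U\ \big(P_0\wedge\Phi(\Delta_{1,c_1},\dots,\Delta_{J-1,c_{J-1}})\big)$$
holds at $t(x)$ if and only if $x$ satisfies the matrix of $\Psi$.

For $i=m,\dots,1$, put
$$\varphi_i=\begin{cases}\mathrm E_{K+1-i,R_i}\,\varphi_{i+1}&\text{if }Q_i=\exists,\\ \neg\,\mathrm E_{K+1-i,R_i}\,\neg\varphi_{i+1}&\text{if }Q_i=\forall.\end{cases}$$
By Lemma 5.4(1), $\varphi_1$ holds at position $0$ if and only if $\Psi$ is true.

Give each occurrence of a proposition $B_{j,h}$ in $\varphi_1$ its own name $P_i$, with the corresponding threshold. The resulting formula $\varphi$ depends only on the shape of $\Psi$. All numbers are obtained by a bounded number of arithmetic operations and modular inversions. As $K\ge2$, we have $p>1$. ∎

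*Proof of Theorem 5.1.* Apply Lemma 5.5 to the shape from Proposition 3.1. Put $G=2pq$ and
$$w=(0)^q_{+p}\ \ (G)^p_{+q}\ \ (2G)^q_{+pT}.$$
This word is pure and strictly increasing. Position $n<q$ has the value $np$.

Let $1\le h<q$. The interval $[np+G-h+1,\ np+G]$ lies above the first progression and below the third. It meets the second if and only if $[np-h+1,np]$ contains a multiple of $q$, that is, if and only if $\rho(n)<h$. Likewise, $np+2G$ occurs in $w$ if and only if $T\mid n$.

So on the first $q$ positions we can replace
$$P_i\ \text{ by }\ \mathrm F_{[G-h_i+1,\,G]}\,\mathrm{true}\quad(i\ge1),\qquad P_0\ \text{ by }\ \mathrm F_{=2G}\,\mathrm{true}.$$
This turns $\varphi$ into a pure MTL formula of fixed shape, which holds in $w$ if and only if $\Psi$ is true. ∎

### 5.3 PSPACE-Hardness for Two Progressions

The dependence on the shape in Theorem 4.1 cannot be made polynomial unless $\mathrm P=\mathrm{PSPACE}$.

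**Theorem 5.6.** *Path checking for pure MTL, with the formula as part of the input, is PSPACE-complete over finite, strictly increasing, pure words that consist of two progressions.*

*Proof.* By [FLQ17, Sections 4 and 6], finite blocks have straight-line programs computable in polynomial time, and TPTL path checking over words given by such programs is in PSPACE. This gives the upper bound, even for all block words.

For hardness, take a quantified Boolean formula $Q_1X_1\cdots Q_KX_K\,\Phi$. Let $D=2$ and $A_1=\dots=A_K=9$. Replace $Q_iX_i$ by $\mathrm E_{K+1-i,2}$ or its dual, and replace each occurrence of $X_i$ in $\Phi$ by $\Delta_{K+1-i,1}$. The digits $1$ and $2$ stand for true and false. By Lemma 5.4, the resulting LTL formula holds at position $0$ if and only if the given formula is true.

This formula has polynomial size and does not use $P_0$. We can therefore express its propositions as in the proof of Theorem 5.1, over the word $(0)^q_{+p}(G)^p_{+q}$. ∎

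## 6 Model Checking for Deterministic One-Counter Machines

A *one-counter machine* is a finite graph of states with an initial state. Each edge is labelled $\mathsf{zero}$ or $\mathsf{add}(c)$, with $c\in\mathbb Z$ in binary. The counter starts at $0$. A $\mathsf{zero}$ edge requires the value $0$, and an $\mathsf{add}$ edge requires that the result be non-negative.

The machine is *deterministic* (a DOCM) if every reachable configuration has at most one successor. Its maximal computation is a data word, with the states as propositions. Model checking asks whether this word satisfies a formula.

The *control graph* is the machine with the constants $c$ erased. It is *flat* if every state lies on at most one simple cycle. We call these cycles *loops*.

**Theorem 6.1.** *Fix a flat control graph and a shape of TPTL formulas. Then model checking for DOCMs with this graph is in PH. If the graph has at most two loops, it is in P.*

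*Proof.* A computation never returns to a loop that it has left. By determinism, it follows a loop as long as the next edge of the loop is enabled.

On entering a loop, we simulate up to two rounds. Suppose that both are completed, and let $\delta$ be the effect of one round. If $\delta\ge0$, the loop runs forever. If $\delta<0$, it has no zero test, and we obtain the number of complete rounds by division.

In polynomial time we thus write the computation as a block word. It has one of finitely many shapes and at most one rate per loop. Now apply Theorem 4.1. ∎

For the lower bound, all numbers have to move from the formula into the machine.

**Theorem 6.2.** *For every $k$ there are a flat control graph with three loops and an MTL formula $\psi$ such that it is $\Sigma_k^{\mathsf P}$-hard to decide whether a DOCM with this graph satisfies $\psi$. The only temporal operators in $\psi$ are $\mathrm U$ and $\mathrm F_{=0}$. Hence $\psi$ can also be written in TPTL with one register and only the constraint $x=0$.*

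*Proof.* Take $\varphi$, $p$, $q$, $T$ and $h_1,\dots,h_g$ from Proposition 3.1 and Lemma 5.5. Since $p>1$ is coprime to $q$, we have $q\ne pT$. Put
$$Y=2qT\,|q-pT|,\qquad Z=qTY,\qquad p_1=pTY+1,\qquad p_2=qY+1 .$$
The numbers $p_1,p_2,Z$ are pairwise coprime. Indeed, $p_1\equiv p_2\equiv1\pmod Y$, every prime factor of $Z$ divides $Y$, and $\gcd(p_1,p_2)$ divides $qp_1-pTp_2=q-pT$, which divides $Y$.

For $n<q$ we have
$$np_1\bmod Z=\rho(n)\,TY+n,\qquad np_2\bmod Z=(n\bmod T)\,qY+n .$$
Consequently,
$$\rho(n)<h_i\iff np_1\bmod Z<h_iTY,\qquad T\mid n\iff np_2\bmod Z<qY.\tag{6.1}$$

**The machine.** Let $W=p_1p_2Z$. The machine starts in $\iota_1$ and has the edges
$$\iota_1\xrightarrow{\mathsf{add}(W)}s_1\xrightarrow{\mathsf{zero}}\iota_2\xrightarrow{\mathsf{add}(W)}s_2\xrightarrow{\mathsf{zero}}t_0 .$$
For $j=1,2$ it has a self-loop $\mathsf{add}(-p_j)$ at $s_j$. The third loop is $t_0\to t_1\to\dots\to t_{g+1}\to t_0$. To define its labels, put
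$$o_0=0,\qquad o_i=(-h_iTYp_2)\bmod Z\quad(1\le i\le g),\qquad o_{g+1}=(-qYp_1)\bmod Z .$$
The edge from $t_i$ to $t_{i+1}$ adds $o_{i+1}-o_i$, and the edge back to $t_0$ adds $Z-o_{g+1}$.

The machine is deterministic, and its control graph depends only on $g$. It visits $t_i$ with exactly the non-negative values congruent to $o_i$ modulo $Z$. For $0\le m\le W/p_j$, *position $m$ of loop $j$* is the configuration $(s_j,W-mp_j)$.

**Testing thresholds.** Since $p_1$ and $p_2$ are invertible modulo $Z$, the following hold.

- At position $m$ of loop 1 or loop 2, $\mathrm F_{=0}t_0$ holds if and only if $m\equiv0\pmod Z$.
- At position $m$ of loop 2, for $1\le i\le g$, $\mathrm F_{=0}t_i$ holds if and only if $m\equiv h_iTY\pmod Z$.
- At position $m$ of loop 1, $\mathrm F_{=0}t_{g+1}$ holds if and only if $m\equiv qY\pmod Z$.

The numbers $h_iTY$ and $qY$ lie strictly between $0$ and $Z$. Put
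$$\theta_i=(\neg\mathrm F_{=0}t_0)\ \mathrm U\ (\mathrm F_{=0}t_i).$$
This formula tests which of the two residues comes next. Suppose that the current loop continues for at least $Z$ more steps. Then, in loop 2 and for $i\le g$, $\theta_i$ holds at position $m$ if and only if $m\bmod Z<h_iTY$. In loop 1, $\theta_{g+1}$ holds if and only if $m\bmod Z<qY$.

**The formula.** Let $\chi=\mathrm F_{=0}s_2$. In loop 1 it holds exactly at the positions $np_2$. Position $np_2$ of loop 1 has the same counter value as position $np_1$ of loop 2. For $n<q$, both positions are followed by at least $Z$ steps of their loop, because $q\le Z/2$ and $p_1,p_2\ge2$.

Obtain $\varphi^*$ from $\varphi$ by the replacements
$$P_i\mapsto\mathrm F_{=0}(s_2\wedge\theta_i)\ \ (1\le i\le g),\qquad P_0\mapsto\theta_{g+1},\qquad \xi\,\mathrm U\,\eta\mapsto(\chi\to\xi^*)\,\mathrm U\,(\chi\wedge\eta^*).$$
At position $0$ of loop 1, the formula $\varphi^*$ evaluates $\varphi$ on the subsequence of positions that satisfy $\chi$, labelled by the replacement formulas. By (6.1), this subsequence begins with the rotation word. So $\psi=\mathrm X\varphi^*$ holds in the computation if and only if the bounded sentence is true. The formula $\psi$ depends only on $k$. ∎

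If the formula is part of the input, a much smaller machine suffices. In particular, the polynomial-time bound suggested in [FLQ17] for MTL and one-register TPTL over DOCMs with binary updates would imply $\mathrm P=\mathrm{PSPACE}$.

**Theorem 6.3.** *Model checking MTL with binary interval endpoints is PSPACE-complete over DOCMs with one fixed control graph, which has three states and two loops.*

*Proof.* Membership in PSPACE is proved in [FLQ17] for TPTL and all DOCMs. For hardness, take the LTL formula from the proof of Theorem 5.6. Use the machine
$$\iota\xrightarrow{\mathsf{add}(pq)}s_1\xrightarrow{\mathsf{zero}}s_2,$$
with self-loops $\mathsf{add}(-p)$ at $s_1$ and $\mathsf{add}(q)$ at $s_2$. Position $n$ of the first loop has the value $(q-n)p$, and its distance to the least multiple of $q$ that is at least as large is $\rho(n)$. So $\mathrm F_{[0,h-1]}s_2$ expresses $\rho(n)<h$. Substitute these formulas for the propositions and prefix the result with $\mathrm X$. ∎

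## 7 Summary and Open Problems

Table 1 collects the results. For fixed shapes, two rates can be handled in polynomial time by Euclid's algorithm. Three rates simulate every bounded Presburger sentence of fixed shape. For flat deterministic one-counter machines, the same threshold holds for the number of loops, even when the formula is fixed.

We have not determined the exact level of PH for a given shape. It would be interesting to know the least nesting depth of temporal operators that gives NP-hardness with three rates. The function $f$ in Theorem 4.1 comes from repeated subset constructions, and we do not know whether it can be made elementary. Finally, our hard formulas grow with $k$, and the loop through $t_0,\dots,t_{g+1}$ grows with them. We leave open whether a single control graph, with fixed formulas, gives hardness for every level.

## References

[AH94] R. Alur and T. A. Henzinger. A really temporal logic. *J. ACM* 41(1), 1994.

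[BO14] D. Bundala and J. Ouaknine. On the complexity of temporal-logic path checking. *ICALP*, 2014.

[DLS10] S. Demri, R. Lazić and A. Sangnier. Model checking memoryful linear-time logics over one-counter automata. *Theor. Comput. Sci.* 411(22–24), 2010.

[FLQ17] S. Feng, M. Lohrey and K. Quaas. Path checking for MTL and TPTL over data words. *Log. Methods Comput. Sci.* 13(3:19), 2017. arXiv:1412.3644.

[GHOW10] S. Göller, C. Haase, J. Ouaknine and J. Worrell. Model checking succinct and parametric one-counter automata. *ICALP*, 2010.

[HMO+22] P. Hieronymi, D. Ma, R. Oei, L. Schaeffer, C. Schulz and J. Shallit. Decidability for Sturmian words. *CSL*, 2022. arXiv:2102.08207.

[Koy90] R. Koymans. Specifying real-time properties with metric temporal logic. *Real-Time Systems* 2(4), 1990.

[MS03] N. Markey and Ph. Schnoebelen. Model checking a path. *CONCUR*, 2003.

[NP17] D. Nguyen and I. Pak. Short Presburger arithmetic is hard. *FOCS*, 2017. arXiv:1708.08179.

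[SM73] L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. *STOC*, 1973.

[Wra76] C. Wrathall. Complete sets and the polynomial-time hierarchy. *Theor. Comput. Sci.* 3(1), 1976.
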